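# Lower Bounds and Optimal Exponents for Personal Transition Probabilities in a Latent Topic Model for Process Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the latent topic model of Xu, Fang and Ying, each examinee has a hidden transition matrix with Dirichlet rows and a gamma distributed speed. We ask how accurately this matrix can be recovered in testing time $\tau$, when the priors are fixed and the topic–event matrix is positive and has full row rank. Suppose first that the gap-time rates differ by at most a factor of two. The smallest mean squared error for row $k$ is then $\tau^{-\min(1,\theta_k)+o(1)}$ with $\theta_k=\min(a,\kappa_k/2)$, where $a$ is the gamma shape and $\kappa_k$ is a minimum cut of the Dirichlet weights. The number $m$ of examinees who can all be measured consistently has threshold exponent $\min_k\theta_k$. The global maximizer of the evidence lower bound attains both limits, for $m$ between $(\log\tau)^2$ and a power of $\tau$. For arbitrary rates we locate the exponent within a factor smaller than two. When the rate depends only on the topic being entered, a piecewise linear program gives the exact exponent of the fraction of examinees whose confidence sets must remain wide, at a high fixed level and with known item parameters.

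## 1. Introduction

Computer-based assessments record each action of an examinee together with its time. One purpose of collecting such *process data* is to describe how each person works through a problem. Xu, Fang and Ying (2019), hereafter XFY, do this with a hidden Markov chain of topics whose transition matrix varies from person to person. Their analysis of a PISA item clusters students by the estimated matrices. Its theoretical support is their Theorem 3, which states, under compactness and regularity conditions, that each examinee's variational distribution concentrates at the true matrix as the testing time grows. The theorem gives no rate, and no bound that is uniform over examinees.

Several lines of work are related. Altman (2007) developed hidden Markov models with random effects. Guo (2026) studied variational inference for such models, taking the concentration rate of the individual effect as an assumption. Kontorovich, Nadler and Weiss (2013) estimated a single transition matrix from known emission laws. Pham, Le, Rinaldo and Ho (2026) quantified the effect of emission separation when many short sequences share one matrix. The closest lower bound is that of Abraham, Gassiat and Naulet (2023). For one two-state chain with unknown emissions, they showed that the required sequence length grows like the inverse square of the smaller switching probability.

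Two further ideas come from other areas. Tournier (2009) showed that trapping times of random walks in Dirichlet environment are governed by the total weight of the edges leaving a set. Work on sparse mixtures shows that extreme observations can reveal a rare component (Donoho & Jin, 2004; Cai & Wu, 2014). For normal mixtures the detection boundary changes form at variance ratio two (Cai, Jeng & Jin, 2011).

These results leave open how many examinees a test of a given length must fail to measure. The difficulty is that Dirichlet rows make some topics rare for some people. A rare topic is hard to see through the event types. It may still be revealed by its own long response times, or by those of a topic that leads to it, and it may be masked by other slow topics.

In this paper we prove lower bounds for all procedures and upper bounds for the XFY estimator, for any fixed number of topics. We assume a positive topic–event matrix of full row rank. The exponents agree when the gap-time rates differ by at most a factor of two. For confidence sets with known item parameters, they also agree whenever the rates depend only on the topic being entered. To our knowledge these are the first rates or lower bounds for the personal transition matrices of this model.

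Section 2 specifies the model and Section 3 the estimator. Section 4 states the results, Section 5 gives examples, and Section 6 concludes. All proofs are in the appendices.

## 2. Latent Topic Model with Markovian Transition

### 2.1 Notation and setting

There are $K\ge2$ topics and $V$ event types, both fixed. An examinee produces events $e_1,e_2,\dots$ at times $0=t_1<t_2<\cdots$, with gaps $\Delta_n=t_n-t_{n-1}$. The record stops at $N=\min\{n:t_n\ge\tau\}$, so it ends with an event, as in XFY. We observe $Y=(e_1,\dots,e_N,\Delta_2,\dots,\Delta_N)$ for each of $m$ independent examinees. All norms are entrywise maximum norms.

### 2.2 Model specification

An examinee's transition matrix $\Lambda=(\lambda_{jl})$ has independent rows $\lambda^j\sim\mathrm{Dir}(r_{j1},\dots,r_{jK})$, with all $r_{jl}>0$. The speed $\xi\sim\mathrm{Gamma}(a,d)$ has shape $a$ and is independent of $\Lambda$. Given $(\Lambda,\xi)$, the topics $z_1,z_2,\dots$ form a Markov chain with matrix $\Lambda$ and a positive initial law $p^0$. Given the topics, the events and gaps are independent, with
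$$
P(e_n=e\mid z_n=j)=b_{je},\qquad \Delta_n\mid z_{n-1}=j,\ z_n=l\ \sim\ \mathrm{Exponential}(\xi e^{g_{jl}}).
$$

As in the theory of XFY, $(r_{jl})$, $a$, $d$ and $p^0$ are fixed and known. The item parameter is $\eta=(B,G)$, where $B=(b_{je})$ and $G=(g_{jl})$. Stars denote true values. We assume throughout:

- **A1.** $\eta^*$ lies in a known compact set $\Theta$ on which all entries of $B$ are positive.
- **A2.** $B^*$ has rank $K$.

Write $\mu_{jl}=e^{g^*_{jl}}$ and $\mu_{\min}=\min_{j,l}\mu_{jl}$. We call the rates *topic-specific* if $\mu_{jl}=\mu_l$ for all $j,l$. Probabilities without a subscript average over $(\Lambda,\xi)$, so they are proportions of the examinee population.

### 2.3 Likelihood function

Since $N$ is a stopping time, the density of $Y$ given $\omega=(\Lambda,\xi,\eta)$ is
$$
L(\omega)=\sum_{z}p^0_{z_1}\prod_{n=1}^N b_{z_ne_n}\prod_{n=2}^N\lambda_{z_{n-1}z_n}\,\xi e^{g_{z_{n-1}z_n}}\exp\{-\xi e^{g_{z_{n-1}z_n}}\Delta_n\}.
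$$

## 3. Forward-Backward Variational EM Estimator

The variational family consists of products $q=q(z)q(\xi)\prod_kq(\lambda^k)$. Here $q(\xi)$ is gamma, each $q(\lambda^k)$ is Dirichlet, and $q(z)$ is the conditional law of the topics given $Y$ under a freely chosen transition matrix and speed. The evidence lower bound for examinee $i$ is
$$
EL_i(q,\eta)=E_q\log\{p(z,\Lambda,\xi,Y_i\mid\eta)/q\}.
$$
The XFY estimator $(\hat q_1,\dots,\hat q_m,\hat\eta)$ maximizes $\sum_iEL_i(q_i,\eta)$ with $\eta\in\Theta$. We use only two consequences of this definition:
$$
EL_i(\hat q_i,\hat\eta)\ge\sup_qEL_i(q,\hat\eta)-1\ \text{ for all }i,\qquad \sum_iEL_i(\hat q_i,\hat\eta)\ge\sum_i\sup_qEL_i(q,\eta^*)-m. \tag{1}
$$

Label the fitted topics so that $\|\hat B-B^*\|$ is smallest, and put
$$
\mathrm{err}_{ik}=E_{\hat q_i}\|\lambda^k-\lambda_i^{*k}\|.
$$
This bounds the error of the variational mean, which is the quantity used for clustering in XFY.

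## 4. Theoretical Limits of Person-Level Estimation

For a set $S$ of topics, let $r(S)=\sum_{j\in S,\,l\notin S}r_{jl}$. With $S$ ranging over the nonempty sets that omit $k$, define
$$
\kappa_k=\min_S r(S),\qquad \bar\rho_k=\min_{S}\ \min_{o\in S}\ r(S)\max\Big\{\frac12,\ 1-\frac{\mu_{\min}}{\mu_{oo}}\Big\}.
$$
Let $\mu_l^+=\max_j\mu_{jl}$ and $\mu_l^-=\min_j\mu_{jl}$. Define $\rho_k$ as the minimum of
$$
\mathrm{cost}(u,w)=\sum_{j,l}r_{jl}\max\{0,\ u_l-u_j,\ w_j-w_l\} \tag{2}
$$
over $u,w\in[0,\infty)^K$ such that $\min_ju_j=0$, $w_k=0$ and
$$
2(u_v+w_v+\mu_v^+s)-\min_j(u_j+\mu_j^-s)\ge1\qquad\text{for all topics }v\text{ and all }s\ge0. \tag{3}
$$
Finally, set $\theta_k=\min(a,\rho_k)$ and $\bar\theta_k=\min(a,\bar\rho_k)$.

Informally, topic $j$ makes up a fraction $\tau^{-u_j}$ of the record, and a visit to $v$ leads promptly to $k$ with probability $\tau^{-w_v}$. Keep only the events preceded by a gap longer than $s\log\tau$. Condition (3) says that the visits to $k$ which follow these events are lost in square-root noise, for every threshold $s$. The prior probability of such a transition matrix is about $\tau^{-\mathrm{cost}(u,w)}$.

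**Proposition 1.** *The minimum in (2) is attained, and $\kappa_k/2\le\rho_k\le\bar\rho_k<\kappa_k$. For topic-specific rates:*

*(a) $\rho_k=\kappa_k/2$ if and only if some set $S$ attaining $\kappa_k$ contains a topic $o$ with $\mu_o\le2\mu_{\min}$;*

*(b) $\rho_k=\bar\rho_k$ when $K=2$.*

In particular, $\rho_k=\bar\rho_k=\kappa_k/2$ whenever $\max_{j,l}\mu_{jl}\le2\mu_{\min}$. The first theorem gives a rate for all examinees at once, with $\eta$ estimated. Let $W(\Lambda)=\prod_{j\ne l}\lambda_{jl}^{r_{jl}}$.

**Theorem 1.** *Assume A1–A2 and (1). Fix $A>0$ and let $(\log\tau)^2\le m\le\tau^A$. There is a constant $C$ such that, for large $\tau$, with probability at least $1-\tau^{-A}$,*
$$
\mathrm{err}_{ik}^2\le\frac{C(\log\tau)^7}{\tau\,\xi_i^*\,W(\Lambda_i^*)^{1/\rho_k}}\qquad\text{for all }i\text{ and }k. \tag{4}
$$
*Moreover, uniformly in $i$ and for each fixed $\delta>0$,*
$$
P(\mathrm{err}_{ik}>\delta)\le\tau^{-\theta_k+o(1)},\qquad E\,\mathrm{err}_{ik}^2\le\tau^{-\min(1,\theta_k)+o(1)}.
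$$

The next theorem limits any improvement of Theorem 1. It allows the estimator to know $\eta^*$, so it holds however many other examinees are tested. Call a minimizer $(u,w)$ of (2) *regular* if at least two topics $l\ne k$ have $u_l\le u_k$.

**Theorem 2.** *Assume A1–A2. For every $\gamma>0$ there is $\delta>0$ such that, for large $\tau$, every estimator $\tilde\lambda^k$ of an examinee's $k$th row satisfies*
$$
P(\|\tilde\lambda^k-\lambda^{*k}\|>\delta)\ge\tau^{-\bar\theta_k-\gamma}.
$$
*If the rates are topic-specific and (2) has a regular minimizer, the same holds with $\theta_k$ in place of $\bar\theta_k$.*

Say that topic $k$ is *matched* if $\theta_k=\bar\theta_k$ or the second part of Theorem 2 applies. Every topic is matched if the rates differ by at most a factor of two, or if $K=2$ and the rates are topic-specific. For any rates, $k$ is matched when $a\le\rho_k$.

**Corollary 1.** *Assume A1–A2 and (1). Let $\theta=\min_k\theta_k$ and $\gamma>0$.*

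*(a) If $k$ is matched, the smallest mean squared error for row $k$ is $\tau^{-\min(1,\theta_k)+o(1)}$. The variational mean attains it for $m$ as in Theorem 1.*

*(b) If $(\log\tau)^2\le m\le\tau^{\theta-\gamma}$, then $\max_{i,k}\mathrm{err}_{ik}\to0$ in probability.*

*(c) Suppose $\theta=\theta_k$ for a matched $k$, and $m\ge\tau^{\theta+\gamma}$. There is $\delta>0$ such that, for any estimator, the probability of recovering all $m$ matrices to within $\delta$ tends to zero.*

Under the matching condition in (c), therefore, Theorem 3 of XFY can be made uniform over examinees up to $m=\tau^{\theta+o(1)}$ and no further.

For the uncertainty of an individual score, a regular minimizer is not needed. Suppose $\eta^*$ is known. A confidence set $\mathcal C(Y)$ for row $k$ is *honest* at level $1-\alpha$ if $P_{\Lambda,\xi}(\lambda^k\in\mathcal C)\ge1-\alpha$ for every stochastic matrix $\Lambda$ and every $\xi>0$.

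**Theorem 3.** *Assume A1–A2. Fix $0<\alpha<\frac12\min_jp_j^0$ and $0<\delta<1$. Let $p_\tau$ be the infimum of $P(\operatorname{diam}\mathcal C>\delta)$ over honest sets at level $1-\alpha$. Then*
$$
\tau^{-\bar\theta_k-o(1)}\le p_\tau\le\tau^{-\theta_k+o(1)}.
$$
*For topic-specific rates, $p_\tau=\tau^{-\theta_k+o(1)}$.*

Together with Proposition 1(a), this says exactly when topic-specific response times improve the exponent over the case of equal rates. They do so if and only if $a>\kappa_k/2$ and every topic in every set $S$ attaining $\kappa_k$ is more than twice as fast as the slowest topic.

## 5. Examples

### 5.1 Example 1

Let all $r_{jl}=r$, and let the rates differ by at most a factor of two. Then $\theta_k=\min\{a,(K-1)r/2\}$. For two topics, uniform priors and $a\ge1/2$, the best mean squared error is $\tau^{-1/2+o(1)}$. Measuring all of $m$ examinees then takes time $m^{2+o(1)}$.

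The hyperparameters of Study 2 in XFY give $\kappa_k=26$ and $a=1$. For those values $\theta_k=1$ for every $G$, and slow examinees are the limiting factor.

### 5.2 Example 2

For two topics with topic-specific rates,
$$
\theta_2=\min\Big\{a,\ r_{12}\max\Big(\frac12,\ 1-\frac{\mu_2}{\mu_1}\Big)\Big\}.
$$
The exponent is constant until topic 2 becomes twice as slow as topic 1. If $a\ge r_{12}$, it then increases towards twice its initial value.

### 5.3 Example 3

The exact exponent can differ from both cut formulas. Take $K=3$, $k=2$ and $(\mu_1,\mu_2,\mu_3)=(1,1,\frac14)$. Let $r_{32}=2r$ and let all other weights equal $r$. Then $\kappa_2/2=r$ and $\bar\rho_2=3r/2$, while $\rho_2=4r/3$.

Indeed, $u=(0,\frac12,\frac12)$ and $w=(\frac12,0,\frac16)$ are feasible and cost $4r/3$. Conversely, any feasible pair has $u_2\ge\frac12$. If $u_3=0$, its cost is at least $3r/2$ by (5) below. If $u_1=0$, then (3) with $v=3$ and $s=4u_3/3$ gives $2w_3\ge1-4u_3/3$. Hence
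$$
\mathrm{cost}/r\ge u_2+u_3+\tfrac13(u_3-u_2)+2w_3\ge1+\tfrac23u_2\ge\tfrac43.
$$
The displayed minimizer is regular, so topic 2 is matched.

## 6. Conclusion

Person-level measurement in this model is limited by examinees who act slowly and by examinees who rarely use some topic. Under A1–A2, the variational approximation loses nothing in the error exponent of a matched topic.

Two gaps remain. For general transition-dependent rates, we have only placed the exponent in $[\theta_k,\bar\theta_k]$, where $\bar\theta_k<2\theta_k$. The same is true of point estimation with topic-specific rates when no minimizer is regular. Also, Theorem 1 concerns solutions of (1). It does not assert that coordinate ascent finds one from every starting point.

## Appendix A. Proof of Proposition 1

Taking $j=v$ shows that the left side of (3) is at least $u_v+2w_v$. So the constraint for $v$ holds whenever $w_v\ge\frac12$. Taking $s=0$ shows that every feasible pair has $u_v+w_v\ge\frac12$ for all $v$, and hence $u_k\ge\frac12$. Therefore
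$$
\mathrm{cost}(u,w)\ge\sum_{j,l}r_{jl}(u_l-u_j)_+=\int_0^\infty r(\{j:u_j\le t\})\,dt\ge\kappa_k/2. \tag{5}
$$

Let $(S,o)$ attain $\bar\rho_k$. Put $y=\max\{\frac12,1-\mu_{\min}/\mu_{oo}\}$ and $\beta=1/y-1\in(0,1]$. Take $u=y1_{S^c}$ and $w=\frac121_S$, which cost $\bar\rho_k$. For $v\notin S$, the minimum in (3) is at most $\beta\mu_{oo}s+(1-\beta)(y+\mu_v^+s)$. The left side of (3) is thus at least
$$
1+\{(1+\beta)\mu_{\min}-\beta\mu_{oo}\}s\ge1,
$$
because $\beta/(1+\beta)=1-y\le\mu_{\min}/\mu_{oo}$. So the pair is feasible and $\rho_k\le\bar\rho_k$. The inequality $\bar\rho_k<\kappa_k$ is immediate. The feasible set is closed and the cost has bounded sublevel sets on it, so the minimum is attained.

For (a), the stated condition gives $\bar\rho_k=\kappa_k/2$. Conversely, suppose equality holds throughout (5). Then $u_k=\max_ju_j=\frac12$, and $S_0=\{j:u_j=0\}$ attains $\kappa_k$. Equality in the term $(v,k)$ gives $u_v+w_v\le\frac12$ for every $v$. For small $s>0$, (3) now yields $2\mu_v\ge\min_{j\in S_0}\mu_j$ for every $v$, as required.

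For (b), let $o$ be the other topic, so that $u_o=0$. If $\mu_o\le2\mu_k$, then $\bar\rho_k=\kappa_k/2$. Otherwise (3) with $v=k$ and $s=u_k/(\mu_o-\mu_k)$ gives $u_k\ge1-\mu_k/\mu_o$. The cost is then at least $r_{ok}u_k\ge\bar\rho_k$. ∎

## Appendix B. Upper Bounds

Write $\ell=\log\tau$. The positive constants $c,C$ may change from line to line and do not depend on $\tau$, $m$ or the examinee. Lemma 2 and (E4) below follow the standard prior-mass and change-of-measure approach to variational posteriors (Alquier & Ridgway, 2020; Zhang & Gao, 2020).

### B.1 A discrepancy statistic

Continue the process beyond $N$, and let $X_n=(e_n,\dots,e_{n+K},1\{\Delta_{n+1}>1\})$. This variable takes finitely many values. Let $\Psi_v(\omega)$ be its probability vector given $z_n=v$.

For $s$ in the grid $\mathcal S=\{j/\tau:j=0,1,\dots,\lfloor\tau^4\rfloor\}$, put
$$
I(s)=\{n:2\le n\le\min(N,\tau^2)-K,\ \Delta_n>s\}.
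$$
Let $M(s)=|I(s)|$, and let $M_v(s)$ count those $n\in I(s)$ with $z_n=v$. Let $F(s)$ be the vector of counts of the values of $X_n$ over $n\in I(s)$. Define
$$
D(\omega)=\max_{s\in\mathcal S}\ \min_{\nu\ge0,\ \sum_v\nu_v=M(s)}\frac{\|F(s)-\sum_v\nu_v\Psi_v(\omega)\|}{\sqrt{M(s)+1}}.
$$
Let $T(\omega)$ be the same expression with $\nu_v=M_v(s)$. Then $D\le T$. The statistic $D$ depends only on $Y$ and $\omega$, and is unchanged when the topics of $\omega$ are relabelled.

**Lemma 1.** *For large $\tau$, $E_\omega e^{T(\omega)}\le\tau^C$ uniformly in $\omega$.*

*Proof.* Fix $s$, a value $x$ of $X_n$, and a deterministic $n_0\le\tau^2$. Put $J_n=1\{\Delta_n>s\}$ and $U_n=J_n(1\{X_n=x\}-\Psi_{z_n}(x))$. Let $\mathcal F_n$ be generated by the topics and gaps up to $n$ and the events up to $n-1$. Then $U_n$ is $\mathcal F_{n+K+1}$-measurable, and Hoeffding's lemma gives $E(e^{tU_n-t^2J_n}\mid\mathcal F_n)\le1$.

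Iterate this bound along each residue class modulo $K+1$, and combine the classes by Hölder's inequality. This gives
$$
E\exp\Big\{t\sum_{n=2}^{n_0}U_n-(K+1)t^2\sum_{n=2}^{n_0}J_n\Big\}\le1.
$$
Sum over $t=\pm(j+1)^{-1/2}$ with $0\le j\le\tau^2$. The terms with $j=\sum J_n$ show that
$$
E\exp\Big\{\Big|\sum U_n\Big|\Big/\Big(1+\sum J_n\Big)^{1/2}\Big\}\le C\tau^2.
$$
Summing over $s$, $x$ and $n_0$ completes the proof. ∎

**Lemma 2.** *For every $\eta\in\Theta$, positive stochastic $\Lambda^\circ$ and $\xi^\circ>0$,*
$$
\sup_qEL(q,\eta)\ge\log L(\Lambda^\circ,\xi^\circ,\eta)-C(\log N+|\log\xi^\circ|+\xi^\circ).
$$

*Proof.* Let $q(z)$ be the posterior of $z$ under $(\Lambda^\circ,\xi^\circ,\eta)$. Let $c_{jl}$ be its expected transition counts, which sum to $N-1$. Put $Z=E_q\sum_ne^{g_{z_{n-1}z_n}}\Delta_n$. The optimal remaining factors are Dirichlet and gamma, and give
$$
EL=\log L(\Lambda^\circ,\xi^\circ,\eta)+\log E_{\rm prior}\prod_{j,l}(\lambda_{jl}/\lambda^\circ_{jl})^{c_{jl}}+\log E_{\rm prior}\big[(\xi/\xi^\circ)^{N-1}e^{-(\xi-\xi^\circ)Z}\big].
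$$

The first integrand is at least $e^{-1}$ at the matrices $(1-1/N)\Lambda^\circ+\Lambda''/N$, where $\Lambda''$ is stochastic with entries at least $1/(2K)$. These matrices have prior mass at least $cN^{-C}$. The second integrand is at least $e^{-1}$ on $[(1-1/N)\xi^\circ,\xi^\circ]$, an interval of prior mass at least $c(\xi^\circ)^ae^{-d\xi^\circ}/N$. ∎

### B.2 The typical event

For one examinee, put $\omega^*=(\Lambda^*,\xi^*,\eta^*)$, $L^*=L(\omega^*)$ and $n_j=M_j(0)+\ell$.

**Lemma 3.** *For each $A'>0$ there are $c,C$ such that, for large $\tau$, the following hold with probability at least $1-\tau^{-A'}$.*

- *(E1) $\tau^{-C}\le\xi^*\le C\ell$ and $c\xi^*\tau-C\ell\le N\le C\tau\ell$.*
- *(E2) $T(\omega^*)\le C\ell$.*
- *(E3) For all $j,l$ and $s\in\mathcal S$, we have $\lambda^*_{jl}n_j\le Cn_l$ and*
$$cn_je^{-\xi^*\mu_j^+s}-C\ell\le M_j(s)\le Cn_je^{-\xi^*\mu_j^-s}+C\ell.$$
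- *(E4) $EL(q,\eta)+E_qD(\Lambda,\xi,\eta)\le\log L^*+C\ell$ for all $q$ and all $\eta\in\Theta$.*
- *(E5) $\log L(\Lambda^*,\xi^*,\eta)\ge\log L^*-C(\zeta\ell\sqrt N+\zeta^2N)$ whenever $\zeta=\|\eta-\eta^*\|\le c$.*

*Proof.* Given $\xi^*$, the variable $N-2$ lies stochastically between two Poisson variables with means proportional to $\xi^*\tau$. Gamma and Poisson tail bounds give (E1). In particular, $N\le\tau^2$ on this event. Lemma 1 and Markov's inequality give (E2).

*(E3).* Let $S$ be a sum of adapted indicators and $\bar S$ the sum of their conditional means. Then $Ee^{S-(e-1)\bar S}\le1$ and $Ee^{(1-1/e)\bar S-S}\le1$. So each of $S,\bar S$ is at most twice the other plus $C\ell$, outside an event whose probability is as small a power of $\tau$ as we wish.

Apply this to the transitions $j\to l$, and, conditionally on the infinite topic sequence, to the events $\{z_n=j,\Delta_n>s\}$. Take a union bound over $s$ and over deterministic end points up to $\tau^2$. The number of transitions $j\to l$ starting in $I(0)$ is at most $M_l(0)+1$, so (E3) follows.

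*(E4).* For a product $q$, Jensen's inequality gives
$$
EL(q,\eta)\le E_q\log L(\Lambda,\xi,\eta)-\mathrm{KL}(q_{\Lambda,\xi}\,\|\,\text{prior}).
$$
By the Gibbs variational inequality, the left side of (E4) is at most $\log J(\eta)$, where $J(\eta)=\int e^DL\,d(\text{prior})$. Fubini's theorem and Lemma 1 give $E_{\omega^*}[J(\eta)/L^*]\le\tau^C$.

Take a $\tau^{-2}$-net of the admissible matrices $B$, and round $G$ down to the lattice $\tau^{-2}\mathbb Z$. This produces polynomially many points $\eta'$. By Markov's inequality, $J(\eta')\le\tau^CL^*$ at all of them with the required probability. When $N\le\tau^2$, moving from $\eta$ to its net point decreases $L$ by at most a constant factor. It changes $D$ by at most a constant, because $\Psi_v$ is Lipschitz in $\eta$ uniformly in $(\Lambda,\xi)$. Hence $J(\eta)\le CJ(\eta')$.

*(E5).* Let $S_n$ be the largest absolute value among the martingales
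$$
\sum_{i\le n}1\{z_i=j\}(1\{e_i=e\}-b^*_{je}),\qquad\sum_{2\le i\le n}1\{z_{i-1}=j,z_i=l\}(\xi^*\mu_{jl}\Delta_i-1).
$$
Their increments have conditional moment generating functions at most $e^{Ct^2}$ for $|t|\le\frac12$. Thus $E_{\omega^*}e^{S_n/(2\sqrt n)}\le C$. Sum over $n\le\tau^2$ and apply the conditional Jensen and Markov inequalities. With the required probability, $E_{\omega^*}(S_N\mid Y)\le C\ell\sqrt N$.

By Taylor expansion, the complete-data log likelihood ratio of $\eta$ to $\eta^*$ is at least $-C(\zeta S_N+\zeta^2N)$. By Jensen's inequality, the observed log likelihood ratio is at least the conditional expectation of the complete-data one. ∎

### B.3 From the discrepancy to a transition row

By A2 there is a $V\times K$ matrix $\Phi$ with $B^*\Phi=I$. Put $\varphi_j(e)=\Phi_{ej}$. Under $B^*$, the mean of $\varphi_j(e_n)$ given $z_n$ is $1\{z_n=j\}$.

**Lemma 4.** *On (E1)–(E3), every $\omega=(\Lambda,\xi,\eta)$ and every $k$ satisfy*
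$$
\|\lambda^k-\lambda^{*k}\|\le\frac{C\sqrt\ell\;\Gamma}{\{\tau\xi^*W(\Lambda^*)^{1/\rho_k}\}^{1/2}},\qquad\Gamma=D(\omega)+\ell+\sqrt N\|B-B^*\|.
$$

*Proof.* Let the left side equal $\epsilon=|\lambda_{kl}-\lambda^*_{kl}|$. We may assume that $\epsilon>0$ and $\xi^*\tau\ge1$.

For each $v$, choose a path $v=j_0,\dots,j_h=k$ with $h\le K-1$ that maximizes the product of the true transition probabilities. Call this product $e^{-w_v}$. Then $w_k=0$, and $w_j-w_{j'}\le-\log\lambda^*_{jj'}$ for all $j,j'$. Consider the bounded function
$$
f(X_n)=\prod_{i=0}^h\varphi_{j_i}(e_{n+i})\,\{\varphi_l(e_{n+h+1})-\lambda_{kl}\}.
$$
Its mean under $\Psi_j(\omega^*)$ is $1\{j=v\}e^{-w_v}(\lambda^*_{kl}-\lambda_{kl})$. Its mean under $\Psi_j(\omega)$ vanishes if $B=B^*$, and so is $O(\|B-B^*\|)$ in general. Apply $f$ to the two approximations of $F(s)$ given by $D(\omega)$ and by (E2). We obtain
$$
\epsilon e^{-w_v}M_v(s)\le C\Gamma\sqrt{M(s)+1}\qquad(s\in\mathcal S). \tag{6}
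$$

Put $Z(t)=\max_jn_je^{-\mu_j^-t}$. We claim that
$$
\epsilon e^{-w_v}n_ve^{-\mu_v^+t}\le C\Gamma\sqrt{\ell Z(t)}\qquad\text{for all }t\ge0. \tag{7}
$$
If $n_ve^{-\mu_v^+t}<1$, this number is at most its own square root, and (7) is immediate. Otherwise $Z(t)\ge1$ and $t\le C\ell$, so $t/\xi^*\le\tau^3$. Round $t/\xi^*$ down to $s\in\mathcal S$. Then $|\xi^*s-t|\le1$, and (6) with (E3) gives (7).

Let $n_*=\max_jn_j$, so that $n_*\ge c\xi^*\tau$ by (E1). Put $u_j=\log(n_*/n_j)$. Squaring (7) and taking logarithms gives
$$
2(u_v+w_v+\mu_v^+t)-\min_j(u_j+\mu_j^-t)\ge y_0:=\log\frac{n_*\epsilon^2}{C\Gamma^2\ell}.
$$
If $y_0>0$, then $(u/y_0,w/y_0)$ is feasible for (2). In either case, $\mathrm{cost}(u,w)\ge\rho_ky_0$.

On the other hand, (E3) gives $u_{j'}-u_j\le C-\log\lambda^*_{jj'}$. Hence $\mathrm{cost}(u,w)\le C-\log W(\Lambda^*)$. Comparing the two bounds proves the lemma. ∎

### B.4 Proof of Theorem 1

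Fix a compact set of positive invertible stochastic matrices with positive prior mass. Call an examinee *ordinary* if $\Lambda_i^*$ lies in this set and $\xi_i^*\in[1,2]$. We work on the event that (E1)–(E5) hold for everyone and that at least $cm$ examinees are ordinary. Since $\ell^2\le m\le\tau^A$, Lemma 3 and a binomial tail bound make the probability of its complement smaller than any prescribed power of $\tau$.

*Step 1: the item parameter.* By (1), Lemma 2, (E1) and (E4),
$$
\sum_iE_{\hat q_i}D_i(\Lambda,\xi,\hat\eta)\le Cm\ell.
$$
Hence some ordinary examinee has $D_i(\omega')\le C\ell$ at some $\omega'=(\Lambda',\xi',\hat\eta)$. Put $\zeta=\ell/\sqrt\tau$. Taking $s=0$ and using (E1)–(E3), we find probability vectors $\pi,\pi'$ with $\min_v\pi_v\ge c$ and
$$
\sum_v\pi_v\Psi_v(\omega^*)-\sum_v\pi'_v\Psi_v(\omega')=O(\zeta). \tag{8}
$$

We invert (8) by simultaneous diagonalization, as in Anandkumar, Hsu and Kakade (2012). Let $Q_e$ and $Q'_e$ be the matrices of means of $\varphi_j(e_n)1\{e_{n+1}=e\}\varphi_l(e_{n+2})$ under the two mixtures in (8). Then
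$$
Q_e=U\operatorname{diag}(B^*_{\cdot e})\Lambda^*,\qquad Q_e'=U'\operatorname{diag}(\hat B_{\cdot e})\Lambda'\hat B\Phi,
$$
where $U=\operatorname{diag}(\pi)\Lambda^*$ and $U'=(\hat B\Phi)^\top\operatorname{diag}(\pi')\Lambda'$. The matrix $\sum_eQ_e=U\Lambda^*$ has a bounded inverse. By (8) so does $\sum_eQ_e'$, and hence $U'$ is invertible. Multiplying on the right by the inverses of these sums gives
$$
U'\operatorname{diag}(\hat B_{\cdot e})U'^{-1}=U\operatorname{diag}(B^*_{\cdot e})U^{-1}+O(\zeta). \tag{9}
$$

Choose a fixed vector $y$ for which the entries of $B^*y$ are distinct, and sum (9) with weights $y_e$. The unperturbed matrix has simple eigenvalues with fixed gaps, and $U$ has bounded condition number. So the spectral projections of the two sums agree to $O(\zeta)$, after ordering. The trace of the $j$th projection times the corresponding matrix in (9) is $\hat b_{je}$ on the left and $b^*_{je}$ on the right. Thus $\hat B=B^*+O(\zeta)$ after relabelling. For large $\tau$ this is the labelling of Section 3.

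Now apply (8) to $\varphi_j(e_n)\varphi_l(e_{n+1})$, with and without the factor $1\{\Delta_{n+1}>1\}$. Since $\hat B\Phi=I+O(\zeta)$, the ratio of the two means gives
$$
\exp(-\xi'e^{\hat g_{jl}})=\exp(-\xi^*\mu_{jl})+O(\zeta).
$$
Hence $\hat g_{jl}=g^*_{jl}+c_0+O(\zeta)$ for all $j,l$, where $c_0=\log(\xi^*/\xi')$. By A1, $c_0$ is bounded.

*Step 2: each examinee.* The likelihood is unchanged by $(\xi,G)\mapsto(\xi e^{-c_0},G+c_0)$. Relabelling the topics changes it by a bounded factor, through $p^0$ only. Apply Lemma 2 at $\hat\eta$ with $\Lambda^\circ=\Lambda_i^*$ and $\xi^\circ=\xi_i^*e^{-c_0}$, and then use (E5) and (1). This gives
$$
EL_i(\hat q_i,\hat\eta)\ge\log L_i^*-C\ell^3\qquad\text{for every }i.
$$
By (E4), $E_{\hat q_i}D_i\le C\ell^3$. Also $\sqrt{N_i}\|\hat B-B^*\|\le C\ell^{3/2}$. Integrating Lemma 4 against $\hat q_i$ proves (4).

*Step 3: averaging.* For $0<t<\theta_k$, the gamma and Dirichlet moment formulas give
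$$
E\{\xi W(\Lambda)^{1/\rho_k}\}^{-t}<\infty,
$$
because $t<a$ and $tr_{jl}/\rho_k<r_{jl}$. Markov's inequality gives the probability bound. The mean square bound follows from $\mathrm{err}_{ik}\le1$ and $\min(1,x)\le x^t$ for $t\le1$. In both cases we take the exceptional event to have probability at most $\tau^{-\theta_k}$. ∎

### B.5 Upper bound in Theorem 3

Let $\mathcal C$ consist of the $k$th rows of all $\Lambda$ such that $D(\Lambda,\xi,\eta^*)\le C_0\ell$ for some $\xi$. For large $C_0$, Lemma 1 gives coverage at least $1-1/\tau$ at every $(\Lambda,\xi)$. On (E1)–(E3), Lemma 4 gives
$$
(\operatorname{diam}\mathcal C)^2\le\frac{C\ell^3}{\tau\xi^*W(\Lambda^*)^{1/\rho_k}}.
$$
Step 3 above completes the proof. ∎

## Appendix C. Lower Bounds

Throughout this appendix $\eta=\eta^*$. Other examinees are then independent of the one considered, and their data amount to external randomization. Fix a small $\gamma>0$ and put $\bar\tau=\tau^{1/(1-2\gamma)}$, so that $\tau\bar\tau^{-(1-\gamma)}\to0$.

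### C.1 Two families of examinees

We choose a topic $o\ne k$ and exponents $x_{jl}\ge0$ in one of two ways. For a path $P$, let $x(P)$ be the sum of the exponents of its steps.

*Design I (any rates).* Let $(S,o)$ attain $\bar\rho_k$, and put $y=\max\{\frac12,1-\mu_{\min}/\mu_{oo}\}$. Set $x_{jl}=y1\{j\in S,l\notin S\}$, so that $\sum r_{jl}x_{jl}=\bar\rho_k$. We take $\gamma<1-y$.

*Design II (topic-specific rates).* Let $(u,w)$ minimize (2). By the first paragraph of Appendix A, replacing $w$ by $\min(w,\frac12)$ preserves feasibility. It does not raise the cost, so assume $w\le\frac12$. Choose $o$ with $u_o=0$, and set
$$
x_{jl}=\max\{0,u_l-u_j,w_j-w_l\},
$$
so that $\sum r_{jl}x_{jl}=\rho_k$. Since $u_j+w_j\ge\frac12$ for all $j$, we have $w_o=\frac12$ and $x_{oj}=u_j$. By telescoping, any path from $o$ through $v$ to $k$ has $x(P)\ge u_v+w_v$.

In both designs $x_{jo}=x_{jj}=0$, and every path from $o$ to $k$ has $x(P)\ge\frac12$. For a small constant $\varepsilon\le1/(4K)$, let
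$$
\mathcal B=\{\Lambda:\ \varepsilon\bar\tau^{-x_{jl}}\le\lambda_{jl}\le2\varepsilon\bar\tau^{-x_{jl}}\text{ for all }j\text{ and all }l\ne o\}.
$$
On $\mathcal B$ we have $\lambda_{jo}\ge1-2K\varepsilon$. Integrating the Dirichlet density gives
$$
P(\Lambda\in\mathcal B,\ 1\le\xi\le2)\ge c_\varepsilon\,\bar\tau^{-\sum r_{jl}x_{jl}}. \tag{10}
$$

### C.2 Indistinguishable alternatives

We pair each $\Lambda\in\mathcal B$ with a matrix $\Lambda'$ of one of two kinds.

*Shift (Design I only).* Move mass $\varepsilon$ from $\lambda_{ko}$ to $\lambda_{kk}$.

*Reweighting (either design).* This is a Doob transform. Fix $\chi\in\{0,\frac12\}$. Put $\chi_k=\chi$, and $\chi_j=1$ for $j\ne k$. For $j\ne o$, let $H_j$ be the expectation of $\chi_v$, where $v$ is the last topic visited before $o$ by the chain started at $j$. Set $H_o=1$. Then
$$
H_j=\sum_{l\ne o}\lambda_{jl}H_l+\lambda_{jo}\chi_j\qquad(j\ne o). \tag{11}
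$$
Define $\lambda'_{jl}=\lambda_{jl}H_l/H_j$ for all $j$ and all $l\ne o$, and complete each row to sum to one. By (11), $\lambda'_{jo}=\lambda_{jo}\chi_j/H_j$ for $j\ne o$. A denominator vanishes only when $K=2$ and $\chi=0$. In that case $\lambda'_{ok}=0$, and we put $\lambda'_{kk}=1$.

The factors $H_j$ cancel along every excursion away from $o$. Such an excursion keeps its probability unless it ends with the step $k\to o$, in which case its probability is multiplied by $\chi$. It follows that
$$
0\le\lambda'_{oo}-\lambda_{oo}\le\sum_{h\ge1}(2K\varepsilon)^h\bar\tau^{-1/2}\le\bar\tau^{-1/2}. \tag{12}
$$

**Lemma 5.** *Let $\varepsilon$ be small enough, depending on $\gamma$. For each of these pairings, the total variation distance between the laws of $Y$ given $z_1=o$, under $(\Lambda,\xi)$ and under $(\Lambda',\xi)$, tends to zero uniformly over $\Lambda\in\mathcal B$ and $\xi\in[1,2]$.*

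*Proof.* After time 1, mark each visit to $o$ independently with probability $1-\varepsilon$, and reveal the marks. They cut the continued process into independent and identically distributed blocks. A block consists of its length $h$, its events and its gaps $s_1,\dots,s_h$.

The density of a block is $f=\sum_PA_Pg_P$, where $P=(o=j_0,j_1,\dots,j_h=o)$. Here $g_P$ is the density of the events and gaps given $P$, and
$$
A_P=(1-\varepsilon)\,\varepsilon^{\#\{0<i<h:\ j_i=o\}}\prod_{i=1}^h\lambda_{j_{i-1}j_i}.
$$
Define $f'$ and $A'_P$ in the same way from $\Lambda'$.

In this proof $C$ may depend on $\gamma$, but not on $\varepsilon$, $h$ or $\tau$. Up to factors between $C^{-h}$ and $C^h$,
$$
A_P\asymp\varepsilon^{h-1}\bar\tau^{-x(P)},\qquad g_P\asymp\exp\Big(-\xi\sum_i\mu_{j_{i-1}j_i}s_i\Big). \tag{13}
$$
The second relation uses the positivity of $B^*$. We claim that every $P$ satisfies
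$$
\int\frac{(A'_P-A_P)^2g_P^2}{f}\le C^h\varepsilon^{h-1}\bar\tau^{-(1-\gamma)}, \tag{14}
$$
where the integral includes the sum over events.

Call $P$ *critical* if it visits $k$ (Design I), or if it contains the step $k\to o$ (Design II). If $P$ is not critical, then $|A_P'-A_P|\le C^h\bar\tau^{-1/2}A_P$ by (12); under the shift the difference is zero. In this case (14) follows from $f\ge A_Pg_P$. If $P$ is critical, then $|A'_P-A_P|\le C^hA_P$, and it suffices to bound $\int A_P^2g_P^2/f$.

*Critical paths in Design I.* Let $Q=(o,\dots,o)$ have the same length as $P$, and put $\beta=(1-\gamma)/y-1\in(0,1)$. Use $f\ge(A_Pg_P)^{1-\beta}(A_Qg_Q)^\beta$ and $x(P)\ge y$. By (13),
$$
\frac{A_P^2g_P^2}{f}\le C^h\varepsilon^{h-1}\bar\tau^{-(1-\gamma)}\exp\Big[-\xi\{(1+\beta)\mu_{\min}-\beta\mu_{oo}\}\sum_is_i\Big].
$$
The quantity in braces is positive, because $\beta/(1+\beta)<1-y\le\mu_{\min}/\mu_{oo}$. Integration gives (14).

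*Critical paths in Design II.* Choose an excursion of $P$ away from $o$ that ends with $k\to o$. Let $I$ be the set of its interior positions, and let $v$ be its interior topic with the smallest rate. This excursion contributes at least $u_v+w_v$ to $x(P)$.

For each topic $j$, including $j=o$, form $Q_j$ from $P$ by putting $j$ at all positions in $I$. The changed part contributes exactly $u_j$ to $x(Q_j)$. The rates at positions outside $I$ do not change, because they are topic-specific. Put $\sigma=\xi\sum_{i\in I}s_i$. From $f\ge\max_jA_{Q_j}g_{Q_j}$ and (13),
$$
\frac{A_P^2g_P^2}{f}\le C^h\varepsilon^{h-1}\exp\Big(-\xi\sum_{i\notin I}\mu_{j_i}s_i\Big)R(\sigma),\qquad R(\sigma)=\frac{\bar\tau^{-2(u_v+w_v)}e^{-2\mu_v\sigma}}{\max_j\bar\tau^{-u_j}e^{-\mu_j\sigma}}.
$$
Condition (3) at $s=\sigma/\log\bar\tau$ says that $R(\sigma)\le1/\bar\tau$. Taking $j=v$ in the denominator gives $R(\sigma)\le e^{-\mu_v\sigma}$. Hence $R(\sigma)\le\bar\tau^{-(1-\gamma)}e^{-\gamma\mu_v\sigma}$, and integration gives (14).

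There are at most $K^h$ paths of length $h$. By (14) and the Cauchy–Schwarz inequality,
$$
\int\frac{(f'-f)^2}{f}\le\bar\tau^{-(1-\gamma)}\sum_{h\ge1}K^{2h}C^h\varepsilon^{h-1}=o(1/\tau)
$$
once $\varepsilon$ is small. So for any fixed $C_1$, the chi-square divergence between the two laws of the first $\lceil C_1\tau\rceil$ blocks tends to zero. For large $C_1$, these blocks and $e_1$ determine $Y$ with probability tending to one under both matrices, since $N-2$ is dominated by a Poisson variable with mean $O(\tau)$. The event $e_1$ is independent of the blocks and has the same law under both matrices. ∎

*Slow examinees.* We also use the box $\mathcal B$ with $x\equiv0$ and any $o\ne k$, together with $\xi\le\tau^{-1-\gamma}$. This set has prior mass at least $c_\varepsilon\tau^{-a(1+\gamma)}$. On it, $N=2$ with probability tending to one. Given $z_1=o$, the law of $(e_1,e_2,\Delta_2)$ does not involve row $k$. So the conclusion of Lemma 5 holds on this set for every $\Lambda'$ that differs from $\Lambda$ only in row $k$.

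### C.3 Lower bound in Theorem 3

Take $\varepsilon$ small enough that $1-2K\varepsilon>\delta$, and reweight with $\chi=0$. Then $\lambda_{ko}>\delta$ and $\lambda'_{ko}=0$.

Given $z_1=o$, an honest set misses the true row with probability at most $\alpha/p_o^0$, under either matrix. By Lemma 5, under $(\Lambda,\xi)$ it contains both rows with probability at least $p_o^0-2\alpha-o(1)$. Its diameter then exceeds $\delta$.

By (10), $p_\tau\ge c\bar\tau^{-\bar\rho_k}$ in general, and $p_\tau\ge c\bar\tau^{-\rho_k}$ for topic-specific rates. For slow examinees, replace row $k$ by the unit vector at $k$. The same argument gives $p_\tau\ge c\tau^{-a(1+\gamma)}$. Since $\gamma$ is arbitrary, the result follows. ∎

### C.4 Proof of Theorem 2

Use the shift in Design I and for slow examinees. In Design II, start from a regular minimizer and reweight with $\chi=\frac12$. We check two properties of the map $\Lambda\mapsto\Lambda'$.

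*(i) It moves row $k$ by at least $\varepsilon/2$.* This is clear for the shift. In Design II, regularity provides $l\notin\{o,k\}$ with $u_l\le u_k$. Then $x_{kl}=0$, so $\lambda_{kl}\ge\varepsilon$. By (11), $H_l\ge1-2K\varepsilon$ and $H_k\le\frac12+K\varepsilon$. Thus $\lambda'_{kl}\ge\frac32\lambda_{kl}$ for small $\varepsilon$.

*(ii) It carries the prior restricted to $\mathcal B$ to a measure bounded by $C$ times the prior.* The shift is a translation that changes the density by a bounded factor.

For reweighting, use the coordinates $\log\lambda_{jl}$, $l\ne o$, in which $\mathcal B$ is convex. By (11), $H$ is a smooth function of $(\lambda_{jl})_{l\ne o}$ near zero, with values in $[\frac12,1]$. Its derivatives in the logarithmic coordinates are therefore $O(\varepsilon)$. The map adds $\log H_l-\log H_j$ to coordinate $(j,l)$, so its derivative is $I+O(\varepsilon)$. For small $\varepsilon$ it is injective, with Jacobian at least $\frac12$. Every entry of $\Lambda$ changes by a factor in $[\frac12,2]$, so the prior density in these coordinates changes by a bounded factor. This proves (ii).

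Let $\delta=\varepsilon/5$, and let $\mathcal E(\Lambda,\xi)$ be the probability under $(\Lambda,\xi)$ that the estimator errs by more than $\delta$. By (i) and Lemma 5,
$$
\mathcal E(\Lambda,\xi)+\mathcal E(\Lambda',\xi)\ge p_o^0-o(1).
$$
Integrate this over the relevant set of $(\Lambda,\xi)$ and use (ii). The overall error probability is at least a constant times the prior mass of that set. The three constructions give the exponents $\bar\rho_k/(1-2\gamma)$, $\rho_k/(1-2\gamma)$ and $a(1+\gamma)$. Taking the auxiliary $\gamma$ small enough proves the theorem. ∎

### C.5 Proof of Corollary 1

For (a), Theorem 1 gives the upper bound. Theorem 2 gives the lower bound $\delta^2\tau^{-\theta_k-\gamma}$ for every $\gamma>0$. It remains to prove a lower bound of order $1/\tau$.

Reveal the topics. The posterior of $\lambda_{k1}$ is then a beta law with parameter sum $s\le N+C$. Its variance is the posterior mean of $\lambda_{k1}(1-\lambda_{k1})/s$. Since $E(N\mid\Lambda)\le C\tau$, Jensen's inequality shows that the Bayes risk is at least $c/\tau$.

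Part (b) follows from Theorem 1 and a union bound.

For (c), reveal $\eta^*$. The pairs $(\Lambda_i^*,Y_i)$ are independent. For any estimator, the probability that all $m$ of the $k$th rows are recovered to within $\delta$ is therefore at most
$$
\prod_{i=1}^mE\sup_xP(\|\lambda_i^{*k}-x\|\le\delta\mid Y_i).
$$
By Theorem 2 with $\gamma/2$ in place of $\gamma$, there is $\delta>0$ for which each factor is at most $1-\tau^{-\theta-\gamma/2}$. The product tends to zero when $m\ge\tau^{\theta+\gamma}$. ∎
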